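# Critical Step-Sizes of Gradient Tracking beyond Least Squares: Nonconvex Costs on Arbitrary Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, George, Qin, Yi and Wu proved that gradient tracking solves a least squares problem over an undirected network if and only if its step-size is below an explicit value. This paper studies the critical step-size when the local costs are neither quadratic nor convex. We first show that, on every network, their value remains exact for convex costs with the same curvature bounds, and for costs with an explicit amount of negative curvature. For stronger negative curvature we find the exact critical value on vertex-transitive networks, when the dimension is large enough. Next, on every network and in every dimension at least two, we determine the critical step-size within a factor of four by means of a semidefinite program. It is not determined, even approximately, by the spectrum: two networks with identical eigenvalues can have critical step-sizes with an arbitrarily large ratio.

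## 1. Introduction

In a network linear equation, node $i$ knows one row $h_i^\top y=z_i$ of a linear system and communicates only with its neighbors (Mou et al., 2015). An inconsistent system can be solved in the least squares sense by gradient tracking (Xu et al., 2015; Di Lorenzo and Scutari, 2016; Nedić et al., 2017; Qu and Li, 2018). For a symmetric mixing matrix $W$, Yang et al. (2018, Theorem 1) proved that this method converges exponentially if and only if its step-size $\alpha$ satisfies
$$2\alpha\,\lambda_{\max}\Big(\big((I+W)^{-2}\otimes I_m\big)\operatorname{diag}(h_1h_1^\top,\dots,h_Nh_N^\top)\Big)<1 .$$
Their proof locates the eigenvalues of a linear iteration, so it is confined to quadratic costs.

Later sharp results also rely on convexity. Tian et al. (2026) found the optimal worst-case rate for strongly convex local costs, over all networks with a given mixing rate. Wang et al. (2026) found optimal step-sizes for quadratic costs on complete graphs and for uniform curvatures. Alghunaim et al. (2026) determined the spectral dependence of the noise term in the stochastic strongly convex case.

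Nonconvex costs arise as soon as the squared residual is replaced by a loss that discounts outliers, such as the Cauchy loss. Gradient tracking and its variants are analyzed for nonconvex costs by Daneshmand et al. (2020), Koloskova et al. (2021), and Alghunaim and Yuan (2022), and Hong et al. (2020) show that smoothness of the individual costs cannot be dropped. The step-size conditions in these analyses are only sufficient, and they shrink with the spectral gap. They leave open how large the step-size can be on a given network.

This paper makes three contributions.

- First, we extend the theorem of Yang et al. to all convex costs and to mildly nonconvex costs. The critical value is unchanged, for every network and all curvature matrices.
- Second, for curvature between $-\kappa L$ and $L$ with $0\le\kappa\le1$, we prove convergence for
$$\alpha L<\min\{(1+\lambda_N)^2/2,\ (1-\lambda_2)/\sqrt\kappa\},$$
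where $\lambda_2$ and $\lambda_N$ are the second largest and the smallest eigenvalue of $W$. On vertex-transitive networks, in large enough dimension, this condition is also necessary.
- Finally, we determine the critical step-size of every individual network within a factor of four. The answer involves the eigenvectors of $W$, and it can exceed every valid bound based on the eigenvalues alone by an arbitrarily large factor.

Section 2 states the problem and Section 3 the results. Section 4 gives examples and Section 5 concludes. All proofs are in the appendices.

## 2. Problem Formulation

A network of $N\ge2$ nodes seeks a stationary point of $f(y)=\sum_{i=1}^Nf_i(y)$, $y\in\mathbb R^m$, where $f_i$ is known only to node $i$. We write $|\cdot|$ for the Euclidean norm and $|u|_B^2=u^*Bu$.

**Assumption 1.** The matrix $W\in\mathbb R^{N\times N}$ is symmetric and doubly stochastic, its diagonal is positive, and its graph is connected.

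Its eigenvalues thus satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Put $K=I-W$ and $\delta=1-\lambda_2$, and let $K^\dagger$ be the pseudoinverse of $K$. On stacked vectors, $W$ stands for $W\otimes I_m$, and likewise for $K$ and $K^\dagger$.

Fix $\kappa\in[0,1]$ and positive semidefinite matrices $B_1,\dots,B_N\in\mathbb R^{m\times m}$, not all zero. Put $B=\operatorname{diag}(B_1,\dots,B_N)$ and $L=\lambda_{\max}(B)$.

**Assumption 2.** Each $f_i$ is differentiable, the functions $\frac12|y|_{B_i}^2-f_i(y)$ and $f_i(y)+\frac\kappa2|y|_{B_i}^2$ are convex, and $f^*=\inf f>-\infty$.

We call such costs *admissible*. For $C^2$ costs the curvature condition reads $-\kappa B_i\preceq\nabla^2f_i\preceq B_i$. Admissible costs have $L$-Lipschitz gradients. Network linear equations with a general loss correspond to
$$f_i(y)=\psi(h_i^\top y-z_i),\qquad -\kappa\le\psi''\le1,\qquad B_i=h_ih_i^\top, \tag{1}$$
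and least squares is the case $\psi(s)=s^2/2$, $\kappa=0$.

With $F(x)=\sum_if_i(x_i)$ and step-size $\alpha>0$, the algorithm is
$$\begin{aligned}x(t+1)&=Wx(t)-\alpha v(t),\\ v(t+1)&=Wv(t)+\nabla F(x(t+1))-\nabla F(x(t)),\end{aligned}\tag{2}$$
with $x(0)$ arbitrary and $v(0)=\nabla F(x(0))$. More generally, a *run* is a solution of (2) with $\sum_iv_i(0)=\sum_i\nabla f_i(x_i(0))$. This identity then holds at all times, so every tail of a run is a run.

Let $\bar x(t)=\frac1N\sum_ix_i(t)$, and define the residual
$$R(t)=\sum_i|x_i(t)-\bar x(t)|^2+|v(t)|^2 .$$
Every run satisfies
$$|\nabla f(\bar x(t))|^2+|x(t+1)-x(t)|^2\le CR(t). \tag{3}$$
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $W,B,\kappa,\alpha$ and may change between occurrences.

We call $\alpha$ *safe* if $R(t)\to0$ in algorithm (2) for all admissible costs and all $x(0)$. Multiplying the costs by a number in $(0,1)$ preserves admissibility and is equivalent to reducing $\alpha$. The safe step-sizes therefore form an interval with left endpoint $0$. Its right endpoint $\alpha^*$ is the *critical step-size*, which we wish to determine.

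## 3. Convergence Results

### 3.1 Two Criteria

The first criterion detects divergence. Its proof is in Appendix B.

**Lemma 1.** *Let Assumption 1 hold, and let $f_i(y)=\frac12y^\top H_iy+q_i^\top y$ with $H_i$ symmetric. Put $H=\operatorname{diag}(H_1,\dots,H_N)$ and*
$$Q(\zeta)=(\zeta I-W)^2+\alpha(\zeta-1)H. \tag{4}$$
*Suppose that $Q(\zeta_0)$ is not positive definite for some real $\zeta_0\le-1$ or $\zeta_0>1$. Then $R(t)\not\to0$ for every $x(0)$ outside an affine hyperplane. If $|\zeta_0|>1$, the divergence is exponential.*

The second criterion reduces convergence to an estimate on finite time windows, in which error terms at both ends are allowed. It is proved in Appendix C. Define
$$\bar\alpha=\frac1{2\lambda_{\max}\big((I+W)^{-2}B\big)},$$
so that $\alpha<\bar\alpha$ means $2\alpha B\prec(I+W)^2$.

**Proposition 1.** *Let Assumption 1 hold, let $B\succ0$, and let $\alpha<\bar\alpha$. Suppose that*
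$$c\sum_{t=0}^TR(t)\le f(\bar x(0))-f(\bar x(T))+C\big(R(0)+R(T)\big) \tag{5}$$
*for all admissible costs, all runs and all $T\ge0$. Then every run with admissible costs has the following properties.*

- **(C1)** *$\sum_{t\ge0}R(t)\le C\big(f(\bar x(0))-f^*+R(0)\big)$. In particular, $\alpha$ is safe and $\min_{t\le T}R(t)=o(1/T)$.*
- **(C2)** *If $|\nabla f|^2\ge2\mu(f-f^*)$ for some $\mu>0$, for instance if $f$ is strongly convex, then all $x_i(t)$ converge exponentially to a common minimizer.*
- **(C3)** *If $f$ is real analytic with bounded sublevel sets, then all $x_i(t)$ converge to a common stationary point.*

### 3.2 Exact Critical Values

Define
$$\hat\alpha=\frac{1-\lambda_2}{\sqrt\kappa\,L},$$
with $\hat\alpha=\infty$ if $\kappa=0$. The next two theorems are proved in Appendices D and E.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\alpha<\min\{\bar\alpha,\hat\alpha\}$, then (C1)–(C3) hold.*

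**Theorem 2.** *Let Assumption 1 hold. In each of the following cases, $\alpha$ is safe if and only if $\alpha<\min\{\bar\alpha,\hat\alpha\}$.*

*(a) $W$ and $B$ are arbitrary, and $\kappa\le\big(\delta/(L\bar\alpha)\big)^2$. In this case $\alpha^*=\bar\alpha$.*

*(b) $\kappa\in[0,1]$ is arbitrary, $B=LI$, and there are unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^{m-1}$ with $\sum_jW_{ij}\phi_j=\lambda_2\phi_i$ for all $i$. In this case*
$$\alpha^*=\frac1L\min\Big\{\frac{(1+\lambda_N)^2}2,\ \frac{1-\lambda_2}{\sqrt\kappa}\Big\}.$$

**Remark 1.** Theorem 1 of Yang et al. (2018) is the least squares case of (1). Sufficiency follows from (C2). Necessity, for every right-hand side, follows from Lemma 1 with $\zeta_0=-1$. By Theorem 2(a), no convex or mildly nonconvex loss with $\psi''\le1$ requires a smaller step-size than the squared loss.

**Remark 2.** Suppose that $W$ is invariant under a transitive group of permutations. The projector onto its $\lambda_2$-eigenspace then has constant diagonal, so the rows of an orthonormal basis matrix of that space have equal length. Hence the vectors in (b) exist whenever $m$ exceeds the multiplicity of $\lambda_2$. For translation-invariant weights on an Abelian group, such as cycles, tori and hypercubes, $m\ge3$ suffices: take the real and imaginary parts of a character.

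**Remark 3.** The geometric mean $\sqrt\kappa L$ of the two curvature bounds is familiar from sum-of-nonconvex optimization (Allen-Zhu and Yuan, 2016; Liu and Low, 2024). The proof of Theorem 1 is a frequency-domain argument of Popov type (Jury and Lee, 1964), in the spirit of Lessard et al. (2016). It uses the same transfer function as Tian et al. (2026). The matrix polynomial (4) is due to Yang et al. (2018).

### 3.3 Arbitrary Networks

On irregular networks $\hat\alpha$ can be far too small. To see why, consider the counterexample behind Theorem 2(b). There the average $\bar x$ drifts, the drift changes the local gradients, and these changes excite a slow mode of $W$, which sustains the drift. Negative curvature limits the total size of the gradient changes, while smoothness limits their size at each node. A slow mode that lives on few nodes therefore cannot be fully excited.

These two limits lead to the following quantity. For $\kappa\in(0,1]$, define $\tau_\kappa>0$ by the semidefinite program
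$$\tau_\kappa^2=\frac1{\kappa N}\max\Big\{\operatorname{tr}\big((K^\dagger)^2X\big):\ X\in\mathbb R^{N\times N},\ X\succeq0,\ \operatorname{tr}X\le\kappa N,\ X_{ii}\le1\ \ \forall i\Big\}. \tag{6}$$
Without the constraints $X_{ii}\le1$, it would equal the relaxation time $1/\delta$. Thus $\tau_\kappa\le1/\delta$. The next theorem is proved in Appendix F.

**Theorem 3.** *Let Assumption 1 hold, and let $B=LI$, $\kappa\in(0,1]$ and $m\ge2$. Put*
$$\alpha_\circ=\frac1L\min\Big\{\frac{(1+\lambda_N)^2}2,\ \frac{1-\lambda_2}\kappa,\ \frac1{\sqrt\kappa\,\tau_\kappa}\Big\}. \tag{7}$$
*Then*
$$\tfrac14\alpha_\circ\le\alpha^*\le4\alpha_\circ .$$
*Moreover, (C1)–(C3) hold for all admissible costs whenever $\alpha\le\alpha_\circ/4$.*

**Remark 4.** The three terms in (7) correspond to three kinds of failure: an oscillation of period two, an oscillation fed by negative curvature, and a drift of the average. The third occurs even for quadratic costs with a strongly convex sum.

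## 4. Examples

**Example 1.** Take the data of Example 1 in Yang et al. (2018), for which they report $\bar\alpha\approx0.1858$. There $L=9$ and $\delta=0.15(2-\sqrt2)$. For the convex loss $\psi(s)=\sqrt{1+s^2}$, Theorem 1 gives convergence to the minimizer for every $\alpha<\bar\alpha$. The Cauchy loss $\psi(s)=\frac12\log(1+s^2)$ has $\kappa=1/8$, and the iterates converge to a stationary point for every $\alpha<\hat\alpha\approx0.0276$.

**Example 2.** Consider a cycle of even length $N\ge4$ with self-weights $1/2$ and edge weights $1/4$. Let $B=LI$ and $m\ge3$. By Theorem 2(b),
$$\alpha^*=\frac1L\min\Big\{\frac12,\ \frac{\sin^2(\pi/N)}{\sqrt\kappa}\Big\}.$$
The critical value for convex costs thus persists exactly up to $\kappa=4\sin^4(\pi/N)$.

**Example 3.** Let $0<\delta\le1/4$, $\kappa=\delta$, $B=LI$ and $m\ge2$, and let $N\ge2/\delta^2$ be even. For a unit vector $\varphi\perp\mathbf 1$, the matrix
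$$W=\tfrac1N\mathbf 1\mathbf 1^\top+(1-\delta)\varphi\varphi^\top$$
has eigenvalues $1,1-\delta,0,\dots,0$. Both of the following choices make all its entries positive.

- Let $\varphi_i=\pm1/\sqrt N$, which describes two weakly coupled halves. Theorem 2(b) gives $\alpha^*=\sqrt\delta/L$.
- Let $\varphi$ be proportional to $(N-1,-1,\dots,-1)$, which describes one weakly coupled node. Then $\sum_i|\varphi_i|\le2$ and $(K^\dagger)^2\preceq I+\delta^{-2}\varphi\varphi^\top$. Since $|X_{ij}|\le1$ in (6), we get $\kappa\tau_\kappa^2\le\kappa+4/(N\delta^2)\le4$. Hence $\alpha_\circ=1/(2L)$, and Theorem 3 gives $\alpha^*\ge1/(8L)$.

The two networks have the same spectrum, yet the ratio of their critical step-sizes tends to infinity as $\delta\to0$.

## 5. Conclusions

The critical step-size of the distributed least squares solver remains exact for convex and mildly nonconvex costs. For stronger negative curvature and $B=LI$, we found the critical value exactly on vertex-transitive networks in large enough dimension, and within a factor of four on every undirected network when $m\ge2$. We have not removed this factor, nor obtained a two-sided estimate for general $B$ outside Theorem 2(a). The constants in (C1) and (C2) are not optimized, and directed graphs are not treated.

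## Appendix A. Useful Lemmas

The first lemma bounds the error of the trapezoidal rule. It is a form of the known interpolation inequality for smooth functions; see Taylor et al. (2017).

**Lemma 2.** *Let $f_i$ be as in Assumption 2, with $B_i\succ0$. For $y,y'\in\mathbb R^m$ put $d=y'-y$, $e=\nabla f_i(y')-\nabla f_i(y)$ and*
$$\varepsilon_i(y,y')=f_i(y')-f_i(y)-\tfrac12\langle\nabla f_i(y)+\nabla f_i(y'),d\rangle .$$
*Then*
$$2(1+\kappa)|\varepsilon_i(y,y')|\le\kappa|d|_{B_i}^2+(1-\kappa)\langle e,d\rangle-|e|_{B_i^{-1}}^2 .$$
*Moreover, $|\varepsilon_i(y,y')|\le\frac L4|d|^2$.*

**Proof.** Let $\varphi=f_i+\frac\kappa2|\cdot|_{B_i}^2$ and $\tilde e=e+\kappa B_id$. Both $\varphi$ and $\frac{1+\kappa}2|\cdot|^2_{B_i}-\varphi$ are convex. By Nesterov (2004, Theorem 2.1.5), after a linear change of variables,
$$\varphi(y')-\varphi(y)-\langle\nabla\varphi(y),d\rangle\ge\frac{|\tilde e|^2_{B_i^{-1}}}{2(1+\kappa)} .$$
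The left side equals $\frac12\langle\tilde e,d\rangle+\varepsilon_i(y,y')$. Exchanging $y$ and $y'$ changes only the sign of $\varepsilon_i$. Thus $2(1+\kappa)|\varepsilon_i|\le(1+\kappa)\langle\tilde e,d\rangle-|\tilde e|^2_{B_i^{-1}}$, and expanding gives the first claim. The second is the first with $(B_i,\kappa)$ enlarged to $(LI,1)$. ∎

For $w\in(-1,1]$ and $\zeta=e^{\mathrm i\theta}\ne1$, put
$$l=1-w,\quad r=\frac{(1+w)^2}2,\quad \eta=|\zeta-1|^2\in(0,4],\quad\sigma=1-\frac\eta4,\quad\gamma=\frac{(\zeta-w)^2}{\zeta-1}.$$

**Lemma 3.** *(a) We have $|\gamma|^2\ge(1-\sigma)r^2$ and $|\gamma|^2/r+\operatorname{Re}\gamma\ge2l\sigma$.*

*(b) Let $0<b\le2$ and $0\le\kappa\le1$, and suppose that $l=0$ or $\kappa b^2\le l^2$. Then*
$$\kappa\big(\sigma b+(1-\sigma)r\big)-(1-\kappa)\operatorname{Re}\gamma-\Big(\frac\sigma b+\frac{1-\sigma}r\Big)|\gamma|^2\le\kappa b\,\sigma\Big(1-\frac{l^2}\eta\Big).$$

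**Proof.** We have $r=l^2/2+2w$ and $2-r=2l-l^2/2\ge0$. From $\gamma=\zeta-1+2l+l^2/(\zeta-1)$ and $|\zeta-w|^2=l^2+w\eta$, direct expansion gives
$$\operatorname{Re}\gamma=2\sigma-r,\qquad|\gamma|^2=\frac{(l^2+w\eta)^2}\eta,\qquad(1-\sigma)\big(|\gamma|^2-r^2\big)=\sigma\Big(\frac{l^4}4-w^2\eta\Big). \tag{8}$$

(a) By (8) and $\eta\le4$,
$$|\gamma|^2-(1-\sigma)r^2=\sigma l^2\Big(\frac{l^2}\eta+2w+\frac{l^2}4\Big)\ge\sigma l^2r .$$
This gives the first claim, and also $|\gamma|^2/r+\operatorname{Re}\gamma\ge\sigma(2-r+l^2)\ge2l\sigma$.

(b) By (8), the right side minus the left side equals $\sigma\Psi$, where
$$\Psi=\frac{(l^2+w\eta)^2-\kappa b^2l^2}{b\eta}+(1-\kappa)(2-r)+\frac{l^4-4w^2\eta}{4r}.$$
At $\eta=4$ the last term equals $l^2/2-2w$. We show $\Psi\ge0$ in three cases.

*Case $w=1$.* Here $\Psi=\eta/b-\eta/2\ge0$.

*Case $0\le w<1$.* Since $\kappa b^2\le l^2$, the first term is at least $(2wl^2+w^2\eta)/b$. The resulting lower bound on $\Psi$ is affine in $\eta$ and nonnegative at $\eta=0$. Its value at $\eta=4$ is
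$$\frac{2w(1+w^2)}b+(1-\kappa)(2-r)+\frac{l^2}2-2w .$$
This is nonnegative if $b\le1$. If $1<b\le2$, then $\kappa\le l^2\le l$, so $\kappa(2-r)\le2l^2$. The value is then at least $w^3-w+2l-2l^2=wl^2\ge0$.

*Case $w<0$.* The first term of $\Psi$ is at least $\big((l^2+w\eta)^2-l^4\big)/(l\eta)$. For $b\le l$ this follows from $\kappa b\le l$. For $b>l$ it follows from $\kappa b^2\le l^2$ and $0\le l^2+w\eta\le l^2$. Hence
$$\Psi\ge\frac{2wl^2+w^2\eta}l+\frac{l^4-4w^2\eta}{4r}.$$
The right side decreases in $\eta$, because $r<l$. At $\eta=4$ it equals $2w(1+w^2)/l+l^2/2-2w$. This is at least $l^2/2$, because $1+w^2\le l$ and $w<0$. ∎

**Notation for a time window.** Replacing $(f_i,B_i,v)$ by $(\alpha f_i,\alpha B_i,\alpha v)$ reduces (2) to the case $\alpha=1$, and changes $R$ by a bounded factor. Assume this normalization and $B\succ0$. Fix a run and $T\ge0$. With $g_t=\nabla F(x(t))$, eliminating $v$ gives
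$$x(t+2)-2Wx(t+1)+W^2x(t)=-(g_{t+1}-g_t). \tag{9}$$

For a stacked vector $u$, let $\bar u$ be the mean of its blocks, $u^\parallel=\mathbf 1\otimes\bar u$ and $u^\perp=u-u^\parallel$. Define a two-sided sequence by $x_t=x(t)$ for $0\le t\le T+1$, by $x_t=x(0)^\parallel$ for $t<0$, and by $x_t=x(T+1)^\parallel$ for $t>T+1$. Put
$$d_t=x_{t+1}-x_t,\qquad\xi_t=x_t^\perp,\qquad e_t=-(d_{t+1}-d_t+2Kd_t+K^2\xi_t). \tag{10}$$
These sequences have finite support. By (9), $e_t=g_{t+1}-g_t$ for $0\le t<T$.

We write $\doteq$ and $\mathrel{\dot\le}$ for relations that hold up to an additive error of at most $C(R(0)+R(T))$. The sums of a fixed quadratic form in $(\xi_t,d_t,d_{t+1})$ over $0\le t<T$ and over $t\in\mathbb Z$ agree in the sense of $\doteq$. Indeed, only $t\in\{-2,-1,T,T+1\}$ contribute to the difference, and there the arguments are linear in $\xi_0,v(0),\xi_T,v(T)$.

For sequences, inner products and $\|\cdot\|$ include summation over $\mathbb Z$. Put
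$$\|u\|_\pm^2=\tfrac14\sum_t|u_{t+1}\pm u_t|^2,\qquad\text{so that}\qquad\|u\|^2=\|u\|_+^2+\|u\|_-^2 .$$
Under the Fourier transform $\hat u=\sum_tu_t\zeta^{-t}$, the forms $\|\cdot\|_+^2$ and $\|\cdot\|_-^2$ have weights $\sigma$ and $1-\sigma$. On the eigenspace of $W$ with eigenvalue $w$, (10) gives
$$\hat e=-\gamma\hat d,\qquad|K\hat\xi|^2=(l^2/\eta)|\hat d|^2 . \tag{11}$$

Finally, let $\Delta=f(\bar x(0))-f(\bar x(T))$ and
$$E_i=\sum_{t=0}^{T-1}|\varepsilon_i(x_{i,t},x_{i,t+1})|,\qquad Z_i=-\tfrac12\sum_{t\in\mathbb Z}\langle e_{i,t},\xi_{i,t}+\xi_{i,t+1}\rangle,$$
$$E=\sum_iE_i,\qquad Z=\sum_iZ_i,\qquad S(B)=\kappa\|d\|_B^2+(1-\kappa)\langle e,d\rangle-\|e\|_{B^{-1}}^2 .$$

**Lemma 4.** *In this setting:*

*(a) $Z=\|K\xi\|_+^2-\|d^\perp\|_+^2$.*

*(b) $\|d^\parallel\|_+^2\mathrel{\dot\le}\Delta+E+Z$.*

*(c) $2E\mathrel{\dot\le}S(B)$.*

*(d) $Z_i\mathrel{\dot\le}E_i+\frac L4\|\bar d\|^2+L\|\bar d\|\,\|\xi_i\|$ for every node $i$.*

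*(e) $\sum_{t=0}^TR(t)\mathrel{\dot\le}C\|d\|^2$. Consequently, (5) follows from $c\|d\|^2\mathrel{\dot\le}\Delta$.*

**Proof.** (a) Insert (10) into the definition of $Z$. The term $K^2\xi_t$ contributes $\|K\xi\|_+^2$. The term $2Kd_t$ telescopes to zero. The term $d_{t+1}-d_t$ contributes $-\|d^\perp\|_+^2$ after summation by parts.

(b) Let $U_{i,t}=f_i(x_{i,t})-\langle g_{i,t},\xi_{i,t}\rangle$ for $0\le t\le T$. Then $|U_{i,t}-f_i(\bar x_t)|\le\frac L2|\xi_{i,t}|^2$, and for $t<T$,
$$U_{i,t+1}-U_{i,t}=\varepsilon_i(x_{i,t},x_{i,t+1})+\tfrac12\langle g_{i,t}+g_{i,t+1},\bar d_t\rangle-\tfrac12\langle e_{i,t},\xi_{i,t}+\xi_{i,t+1}\rangle. \tag{12}$$
For $0\le t\le T$ we have $\sum_ig_{i,t}=\sum_iv_i(t)=-N\bar d_t$. Summing (12) over $i$ and $t$ gives $-\Delta\mathrel{\dot\le}E-\|d^\parallel\|_+^2+Z$.

(c) Sum Lemma 2 over $i$ and $0\le t<T$.

(d) Subtract from (12) the identity
$$f_i(\bar x_{t+1})-f_i(\bar x_t)=\varepsilon_i(\bar x_t,\bar x_{t+1})+\tfrac12\langle\nabla f_i(\bar x_t)+\nabla f_i(\bar x_{t+1}),\bar d_t\rangle,$$
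and sum over $0\le t<T$. The left side telescopes to a quantity that is $\doteq0$. On the right, use $|\varepsilon_i(\bar x_t,\bar x_{t+1})|\le\frac L4|\bar d_t|^2$, the bound $|g_{i,t}-\nabla f_i(\bar x_t)|\le L|\xi_{i,t}|$, and the Cauchy–Schwarz inequality.

(e) Since $v(t)=-d_t-K\xi_t$ for $0\le t\le T$, the sum is at most $C(\|d\|^2+\|\xi\|^2)$. By (10), $\delta^2\|\xi\|\le\|e\|+6\|d\|$. Finally, $\|e\|^2\mathrel{\dot\le}L^2\|d\|^2$. ∎

## Appendix B. Proof of Lemma 1

The symmetric matrix $Q(\zeta)$ is positive definite for real $\zeta$ of large modulus. By continuity, $Q(\zeta)p=0$ for some real $p\ne0$ and some real $\zeta$ of the same sign as $\zeta_0$, with $|\zeta|\ge|\zeta_0|$.

Write $Q(\zeta)=\zeta^2I+\zeta Q_1+Q_0$, where $Q_1=\alpha H-2W$ and $Q_0=W^2-\alpha H$. Eliminating $v$ from (2) gives $x(t+2)+Q_1x(t+1)+Q_0x(t)=0$. Hence
$$\chi_t=p^\top\big(x(t+1)+(\zeta I+Q_1)x(t)\big)$$
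satisfies $\chi_{t+1}=\zeta\chi_t$.

The initialization gives $\chi_0=p^\top\big((\zeta I-W)x(0)-\alpha q\big)$, where $q$ stacks the $q_i$. Since $\zeta I-W$ is invertible, $\chi_0\ne0$ outside an affine hyperplane. The difference $\chi_{t+1}-\chi_t=(\zeta-1)\zeta^t\chi_0$ is a fixed linear function of two successive increments of $x$. Its square is therefore at most a constant times $R(t)+R(t+1)$, which proves both claims. ∎

## Appendix C. Proof of Proposition 1

Normalize to $\alpha=1$.

**Step 1: runs are bounded if $\nabla F(x)-Bx$ is bounded.** Put $n_t=g_t-Bx(t)$ and $q(t)=v(t)-g_t$. Then $q(t)^\parallel=0$, and
$$x(t+1)=(W-B)x(t)-q(t)-n_t,\qquad q(t+1)=Wq(t)-KBx(t)-Kn_t .$$
It suffices to show that, on the invariant subspace $\{q^\parallel=0\}$, every eigenvalue $\zeta$ of the linear part has $|\zeta|<1$. We follow the argument of Yang et al. (2018).

An eigenvector $(x,q)$ satisfies $q=(W-B-\zeta I)x$, so we may take $|x|=1$. It also satisfies $Q(\zeta)x=0$, with $H=B$ in (4). If $\zeta=1$, then $x=x^\parallel$ and $q=-Bx$, so $x^*Bx=0$, which is impossible.

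The monic real quadratic $p(s)=x^*Q(s)x$ vanishes at $\zeta$, and $p(1)\ge0$, $p(-1)>0$, $p(0)<1$. If $\zeta$ is not real, then $|\zeta|^2=p(0)<1$. If $\zeta>1$, the other root is at least $1$. If $\zeta\le-1$, both roots are below $-1$. Both cases contradict $p(0)<1$. Thus $|\zeta|<1$.

**Step 2: proof of (C1).** Fix a run and $T$. Let $\psi_i=\frac12|\cdot|^2_{B_i}-f_i$, which is convex. Choose $\varrho$ so that, for every $i$, $|\nabla\psi_i|\le\varrho$ at the points $\bar x(0),x_i(0),\dots,x_i(T)$. Define
$$\tilde\psi_i(y)=\inf_u\{\psi_i(y-u)+\varrho|u|\},\qquad\tilde f_i=\tfrac12|\cdot|_{B_i}^2-\tilde\psi_i .$$
The function $\tilde\psi_i$ is convex, $\varrho$-Lipschitz and at most $\psi_i$, with equality at the listed points. Moreover, $\frac{1+\kappa}2|\cdot|_{B_i}^2-\tilde\psi_i$ is a supremum of convex functions, hence convex. So $\tilde\psi_i$ is differentiable. Its gradient equals $\nabla\psi_i$ at the listed points, since they minimize $\psi_i-\tilde\psi_i$.

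The costs $\tilde f_i\ge f_i$ are therefore admissible. Their run from the same initial state agrees with the given run up to time $T$, and its residual $\tilde R$ is bounded by Step 1. By (5), for every $T'$,
$$c\sum_{t=0}^{T'}\tilde R(t)\le f(\bar x(0))-f^*+C\big(R(0)+\tilde R(T')\big).$$
Hence $\tilde R$ is summable, and $\tilde R(T')\to0$. Letting $T'\to\infty$ gives $c\sum_{t\le T}R(t)\le f(\bar x(0))-f^*+CR(0)$. As $T$ is arbitrary, (C1) follows.

**Step 3: proof of (C2) and (C3).** In this step, constants may also depend on the costs and the run. Let $\Sigma_s=\sum_{t\ge s}R(t)$.

Under the hypothesis of (C2), apply (C1) from time $s$ and use (3). This gives $\Sigma_s\le CR(s)=C(\Sigma_s-\Sigma_{s+1})$, so $\Sigma_s$ decays geometrically. By (3), all $x_i(t)$ converge exponentially to a common stationary point, which is a minimizer by the hypothesis.

For (C3), apply (5) on the window $[s,T]$. Since $R(t)\to0$, this shows that $f(\bar x(t))$ has a finite limit $f_\infty$, and that
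$$c\Sigma_s\le f(\bar x(s))-f_\infty+CR(s).$$
The sequence $\bar x(t)$ is bounded, and $f=f_\infty$ on its compact set of limit points.

The inequality of Łojasiewicz (1963) states that, near any point $y_0$, a real analytic $f$ satisfies $|f(y)-f(y_0)|^\vartheta\le C|\nabla f(y)|$ for some $\vartheta\in[\frac12,1)$. By compactness and (3), there is one such $\vartheta$ with $\Sigma_s^\vartheta\le C\sqrt{R(s)}$ for all large $s$. If $\Sigma_s>0$, concavity then gives
$$\Sigma_s^{1-\vartheta}-\Sigma_{s+1}^{1-\vartheta}\ge(1-\vartheta)R(s)\Sigma_s^{-\vartheta}\ge c\sqrt{R(s)} .$$
Thus $\sum_s\sqrt{R(s)}<\infty$, and (C3) follows from (3). ∎

## Appendix D. Proof of Theorem 1

Normalize to $\alpha=1$. The hypotheses become $2B\prec(I+W)^2$ and $\kappa L^2<\delta^2$. They are strict, and enlarging $B$ or $\kappa$ enlarges the admissible class. We may therefore assume $B\succ0$ and $\kappa>0$.

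Choose $\epsilon>0$ so that $B'=B+\epsilon I$ and $b=L+\epsilon$ satisfy $2B'\preceq(I+W)^2$ and $\kappa b^2\le\delta^2$. Then $b\le2$. For every $\sigma\in[0,1]$,
$$B'\preceq\sigma bI+\frac{1-\sigma}2(I+W)^2,\qquad B'^{-1}\succeq\frac\sigma bI+2(1-\sigma)(I+W)^{-2}.$$
Write $S(B')$ as an integral by Parseval's identity, and apply these bounds at each frequency with $\sigma=1-\eta/4$. The resulting integrand is diagonal in the eigenspaces of $W$. By (11) and Lemma 3(b),
$$S(B')\le\kappa b\big(\|d\|_+^2-\|K\xi\|_+^2\big).$$
On the other hand, Lemma 4(a)–(c) and $\kappa b\le2$ give
$$\kappa b\big(\|d\|_+^2-\|K\xi\|_+^2\big)=\kappa b\big(\|d^\parallel\|_+^2-Z\big)\mathrel{\dot\le}\kappa b\Delta+2E\mathrel{\dot\le}\kappa b\Delta+S(B).$$
Since $S(B')\ge S(B)+\kappa\epsilon\|d\|^2$, we obtain $\epsilon\|d\|^2\mathrel{\dot\le}b\Delta$. Lemma 4(e) and Proposition 1 complete the proof. ∎

## Appendix E. Proof of Theorem 2

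**Sufficiency.** This is Theorem 1.

**Necessity.** If $\alpha\ge\bar\alpha$, take $f_i=\frac12|\cdot|_{B_i}^2$. Then $Q(-1)=(I+W)^2-2\alpha B$ is not positive definite, so $\alpha$ is not safe by Lemma 1. This holds for all $W$, $B$ and $\kappa$. It settles case (a), in which $\bar\alpha\le\hat\alpha$.

In case (b), it remains to show that $\hat\alpha$ is not safe when $\kappa>0$. Scale to $L=1$ and let $\alpha=\delta/\sqrt\kappa$. Take $f_i(y)=\frac12y^\top H_iy+q_i^\top y$ with
$$H_i=\begin{bmatrix}0&\sqrt\kappa\,\phi_i^\top\\ \sqrt\kappa\,\phi_i&(1-\kappa)I_{m-1}\end{bmatrix},\qquad q_i=\Big(\frac1\alpha+\frac{1-\kappa}\delta\Big)\begin{bmatrix}0\\ \phi_i\end{bmatrix}.$$
The eigenvalues of $H_i$ belong to $\{1,-\kappa,1-\kappa\}$. Since $\lambda_2\ne1$, we have $\sum_i\phi_i=0$, and so $f\ge0$. The costs are thus admissible. Substitution shows that
$$x_i(t)=\begin{bmatrix}t\\-\phi_i/\delta\end{bmatrix},\qquad v_i(t)=\frac1\alpha\begin{bmatrix}-1\\ \phi_i\end{bmatrix}$$
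solves (2), with $v_i(0)=\nabla f_i(x_i(0))$. Its residual is a positive constant. ∎

## Appendix F. Proof of Theorem 3

**Sufficiency.** Let $\alpha\le\alpha_\circ/4$, and normalize to $\alpha=1$. Put $a=\kappa L$. Then $L\le r/2\le1$ for every eigenvalue $w$ of $W$, and
$$a\le\delta/4,\qquad\kappa L^2\tau_\kappa^2\le1/16 . \tag{13}$$
If $\sqrt\kappa L<\delta$, Theorem 1 applies. Otherwise $\kappa L\le\delta/4\le\sqrt\kappa L/4$, so we may assume $\kappa\le1/16$ and $a\le1/16$. In the notation of Appendix A, put
$$D=\|d\|^2,\qquad P=\|K\xi\|^2,\qquad Y=\|d^\perp\|_+^2,\qquad V=\|d\|_-^2 .$$

*Step 1: the total size of the gradient changes.* Lemma 3(a) and $L\le r/2$ give
$$\frac{|\gamma|^2}L+(1-\kappa)\operatorname{Re}\gamma\ge\frac{|\gamma|^2}{2L}+2(1-\kappa)l\sigma,\qquad|\gamma|^2\ge4L^2(1-\sigma).$$
By (11), Parseval's identity and Lemma 4(c),
$$2E+\frac{\|e\|^2}{2L}+2(1-\kappa)\delta Y\mathrel{\dot\le}aD,\qquad\frac{\|e\|^2}{2L}\ge2LV. \tag{14}$$
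In particular, $\|e\|^2\mathrel{\dot\le}2\kappa L^2D$. Now multiply the first relation in (14) by $2/(5a)$ and use the second. The coefficients of $E$, $V$ and $Y$ become
$$\frac4{5a}\ge3,\qquad\frac4{5\kappa}\ge2,\qquad\frac{4(1-\kappa)\delta}{5a}\ge3 .$$
Therefore
$$3E+2V+3Y\mathrel{\dot\le}\tfrac25D. \tag{15}$$

*Step 2: a cap at each node.* Define
$$M=\max\Big\{L\|\bar d\|,\ \frac{\|e\|}{\sqrt{\kappa N}}\Big\},\qquad u_i=\min\{\|e_i\|,M\}.$$
At most $\kappa N$ nodes have $\|e_i\|>M$. For these nodes we use Lemma 4(d), and for the others we use $Z_i\le\|e_i\|\,\|\xi_i\|$. Since $N\|\bar d\|^2\le D$, this gives
$$Z\mathrel{\dot\le}E+\frac a4D+\sum_iu_i\|\xi_i\| . \tag{16}$$

If $M>0$, consider the sequences $\phi_i=(u_i/M)\,\xi_i/\|\xi_i\|$, with $\phi_i=0$ when $\xi_i=0$. They satisfy $\|\phi_i\|\le1$ and $\sum_i\|\phi_i\|^2\le\|e\|^2/M^2\le\kappa N$. Their Gram matrix is thus feasible in (6), so $\|K^\dagger\phi\|^2\le\kappa N\tau_\kappa^2$. As $\xi=K^\dagger K\xi$,
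$$\sum_iu_i\|\xi_i\|=M\langle K^\dagger\phi,K\xi\rangle\le\tau_\kappa\sqrt{\kappa NM^2}\,\sqrt P .$$
This bound is trivially true if $M=0$.

By Step 1, $\kappa NM^2\mathrel{\dot\le}2\kappa L^2D$. Hence (13) gives $\tau_\kappa^2\kappa NM^2\mathrel{\dot\le}\rho^2D$, where $\rho=1/\sqrt8$. Using $2st\le s^2/\rho+\rho t^2$ in (16), we obtain
$$2Z\mathrel{\dot\le}2E+\frac a2D+\rho(D+P). \tag{17}$$

*Step 3: conclusion.* By Lemma 4(b),
$$D=\|d^\parallel\|_+^2+Y+V\mathrel{\dot\le}\Delta+E+Z+Y+V.$$
Since $K$ has norm at most $2$, we have $\|K\xi\|_-^2=\frac14\|Kd\|^2\le\|d^\perp\|^2\le Y+V$. Lemma 4(a) then gives $P\le Z+2Y+V$. Adding the two bounds and using (17) and (15),
$$(1-\rho)(D+P)\mathrel{\dot\le}\Delta+3E+2V+3Y+\frac a2D\mathrel{\dot\le}\Delta+\Big(\frac25+\frac1{32}\Big)D .$$
As $1-\rho-\frac25-\frac1{32}>\frac15$, we get $D/5\mathrel{\dot\le}\Delta$. Lemma 4(e) and Proposition 1 yield (C1)–(C3).

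**Necessity.** Scale to $L=1$. We bound $\alpha^*$ by at most four times each term in (7). The bound $\alpha^*\le\bar\alpha=(1+\lambda_N)^2/2$ was proved in Appendix E.

*The second term.* Let $\alpha=(1-\lambda_2^2)/\kappa\le2\delta/\kappa$. Let $\varphi$ be a unit eigenvector of $W$ for $\lambda_2$, and define $\omega\in(0,\pi)$ by $2\cos\omega=2-\delta^2$. Let $\psi$ be the $C^1$ function that equals $-\kappa s^2/2$ on $[-1,1]$ and has $\psi''=1$ elsewhere. Writing $y^{(1)}$ for the first coordinate of $y$, take
$$f_i(y)=\psi(y^{(1)})+q\,\varphi_i\,y^{(1)},\qquad q=(\lambda_2+\alpha\kappa-\cos\omega)/\alpha .$$
These costs are admissible, since $f(y)=N\psi(y^{(1)})$ is bounded below.

Start with $x_i^{(1)}(0)=\varphi_i$. As long as the first coordinates stay in $[-1,1]$, they equal $s_t\varphi_i$, where
$$s_0=1,\qquad s_1=\cos\omega,\qquad s_{t+2}-(2-\delta^2)s_{t+1}+s_t=0 .$$
By induction, $s_t=\cos\omega t$ for all $t$. The increments do not tend to zero, so $\alpha$ is not safe, and $\alpha^*\le2\delta/\kappa$.

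*The third term.* Let $X$ attain the maximum in (6). We round it as in Nesterov (1998). Let $G$ be a centered Gaussian vector with covariance $X$, and put $\phi_i=\sqrt{X_{ii}}\operatorname{sign}G_i$. For $X_{ii}X_{jj}>0$,
$$\mathbb E\,\phi_i\phi_j=\frac2\pi\sqrt{X_{ii}X_{jj}}\,\arcsin\frac{X_{ij}}{\sqrt{X_{ii}X_{jj}}} .$$
The Taylor coefficients of $\arcsin$ are nonnegative, so the Schur product theorem gives $\mathbb E\,\phi\phi^\top\succeq\frac2\pi X$. Hence some $\phi\in\mathbb R^N$ satisfies
$$|\phi_i|\le1,\qquad|\phi|^2\le\kappa N,\qquad|K^\dagger\phi|^2\ge\frac2\pi\kappa N\tau_\kappa^2 .$$
Let $\bar\phi$ be the mean of its entries, and let $\nu=\frac1N\sum_i(\phi_i-\bar\phi)^2\le\kappa$. Define
$$H_i=\frac12\begin{bmatrix}\phi_i^2-\nu&\phi_i\\ \phi_i&1\end{bmatrix},\qquad y_0=\begin{bmatrix}1\\-\bar\phi\end{bmatrix},$$
padded with zeros if $m>2$. Then $-\kappa I\preceq H_i\preceq I$, and $\sum_iH_i$ is positive semidefinite with $y_0$ in its kernel.

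Let $u=H(\mathbf 1\otimes y_0)$. The second coordinate of $u_i$ is $(\phi_i-\bar\phi)/2$, so $|K^\dagger u|^2\ge\kappa N\tau_\kappa^2/(2\pi)$. Also $|y_0|^2\le2$. For $p_s=\mathbf 1\otimes y_0-s\alpha(K^\dagger)^2u$, expanding (4) gives
$$p_s^\top Q(1+s)\,p_s=s^2\big(N|y_0|^2-\alpha^2|K^\dagger u|^2\big)+O(s^3)\qquad(s\to0).$$
If $\alpha^2\kappa\tau_\kappa^2>4\pi$, this is negative for some $s>0$. With $s$ and $p_s$ fixed, it stays negative when each $H_i$ is replaced by $(1-\epsilon)H_i+\epsilon I$ for small $\epsilon>0$. The quadratic costs with these Hessians are admissible, and their sum is strongly convex. By Lemma 1, the algorithm diverges exponentially from almost every $x(0)$. Hence
$$\alpha^*\le\frac{2\sqrt\pi}{\sqrt\kappa\,\tau_\kappa}<\frac4{\sqrt\kappa\,\tau_\kappa}.$$
∎
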